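# COMPRESSED SENSING OVER NETWORKS WITH FAILED OR MALICIOUS LINKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network probe returns the total delay of its links, and is lost if one of them has failed. We ask how many nonadaptive probes locate $d$ failures and recover $k$ nonzero delays among $n$ links, when each probe must be a connected subgraph. On every $\lambda$-edge-connected network with $\lambda\ge\max(2d+1,4)$, we prove that
$$O\Big(d^2\log n+\frac{\lambda}{\lambda-2d}\,k\log\frac{en}{k}\Big)$$
probes give stable polynomial-time recovery of all such signals. For $n\ge8\lambda^3k$, some such network requires the second term, and the first up to a factor $\log(d+1)$. So the factor that failures impose on the cost of delay recovery is constant when $\lambda\ge(2+\epsilon)d$, and can be of order $d$ when $\lambda=2d+1$. At $\lambda=2d$ the number of probes needed can be linear in $n$. For malicious links, which may falsify every probe they carry, the threshold moves to $4d+1$, and a linear program decodes when $\lambda\ge4d+3$.

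**Index Terms**—compressed sensing, group testing, network tomography, edge connectivity, random spanning trees.

## 1. INTRODUCTION

Compressed sensing (CS) [1, 2] recovers a sparse vector from few linear measurements. In network tomography the vector lists link delays, and a measurement can only add up links that one packet can visit. Xu, Mallada and Tang [3] meet this constraint with random walks, at a cost that grows with the mixing time. Wang, Xu, Mallada and Tang [4] measure sets attached to a connected "hub" and subtract the hub's contribution. Both assume that every probe returns.

Locating failures from lost probes is group testing (GT) on a graph. Harvey et al. [5] use disjoint spanning trees to locate $d$ failures with $O(d^3\log n)$ probes when the edge connectivity is at least $2d+2$. They also show that lines and rings need linearly many probes. Fewer probes are known to suffice on rapidly mixing graphs [6] and on edge expanders [7]. These designs do not address delays.

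Wang, Xu and Calderbank [8] posed the joint problem and solved it with $O((d+1)\max(d,k)\log n)$ measurements. Their measurements are arbitrary subsets of links, which need not be connected. This leaves open when the joint problem can be solved with few probes on an actual network, and whether the product $dk$ is necessary.

We answer both questions, in the worst case over networks of a given edge connectivity $\lambda$, except for $(d,\lambda)=(1,3)$. The cost of recovering delays is multiplied by
$$\rho=\frac{\lambda}{\lambda-2d}.$$
Section 3 proves the lower bound (Theorem 1) and upper bounds for stable recovery (Theorem 2) and for identifiability (Theorem 3). For probes that reach all nodes and $d^2\le k\le\sqrt n$, it also finds the optimal order on each individual network in this connectivity range (Theorem 4). Section 4 treats malicious links and measurement errors. Table 1 gives a comparison.

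The construction combines the hub subtraction of [4] with the weighted random spanning trees of Asadpour et al. [9]. Near the threshold, some failure sets destroy all but an $O(1/d)$ fraction of the probes. A spectral argument shows that such sets are rare. This permits a weighted union bound in the spirit of Karger's cut counting [10].

## 2. PROBLEM FORMULATION

A network is a simple undirected graph $G=(V,E)$ with $n=|E|$ links. It is $\lambda$-edge-connected if deleting fewer than $\lambda$ links never disconnects it. As in [4, 5, 7], a *probe* is a set of links forming a connected subgraph, not necessarily a simple path. A packet traverses each of its links once in each direction, so $x_e$ denotes the round-trip delay of link $e$. A probe is *spanning* if it reaches every node. All probes constructed below are spanning, so one monitor at any node can send them.

A *design* is a 0-1 matrix $M^{m\times n}$ whose rows are probes. For $x\in(\mathbb R\cup\{\infty\})^E$ we observe $y=Mx$. Here $x_e=\infty$ marks a failure, and $y_i=\infty$ exactly when probe $i$ contains a failed link.

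Throughout, $d\ge1$ and $1\le k\le n$. Logarithms are natural, and $c,C$ are positive absolute constants that may change between occurrences. The vector $v_J$ equals $v$ on $J$ and zero elsewhere. We write $\mathrm{tail}_k(x)$ for the $\ell_1$-norm of the finite entries of $x$ after the $k$ largest in magnitude are removed.

**Definition 1** ([8]). A vector is $(d,k)$-type if it has at most $d$ infinite entries and at most $k$ nonzero finite entries. $M$ is $(d,k)$-*identifiable* if it is injective on such vectors.

**Definition 2.** $M$ is $(d,k)$-*stable* if some decoder, for every $x$ whose failure set $S$ has $|S|\le d$, computes from $Mx$ the set $S$ and an estimate with $\sum_{e\notin S}|\hat x_e-x_e|\le32\,\mathrm{tail}_k(x)$.

Stability allows small delays on all links, and it implies identifiability. Our lower bounds hold with any constant in place of 32.

**Table 1.** Number of nonadaptive probes

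| Unknowns | Network | Probes |
|---|---|---|
| failures | any, $\lambda\ge2d+2$ | $O(d^3\log n)$ [5] |
| failures | edge expansion at least $d$ | $O(d^2\log n)$ [7] |
| failures and delays | no constraint | $O((d+1)\max(d,k)\log n)$ [8] |
| failures and delays | any, $\lambda\ge\max(2d+1,4)$ | $O(d^2\log n+\rho k\log(en/k))$ (here) |
| failures and delays | worst case, $\lambda=2d$, $n\ge27d^2$ | $\Omega(n\min(1,k/d^2))$ (here) |

$M$ is *$d$-disjunct* if, whenever $|S|\le d$ and $e\notin S$, some probe contains $e$ and avoids $S$. The failed links are then exactly those all of whose probes are lost. An identifiable design is $d$-disjunct, since otherwise a delay on $e$ would be invisible when $S$ fails. We use two known lower bounds.

**Proposition 1.** (a) [11, 12] A $d$-disjunct matrix with $n\ge(2d)^3$ columns has $\Omega(d^2\log n/\log(d+1))$ rows.

(b) [13, Sec. 11.1] If a matrix with $t\ge k$ columns allows recovery of every real $x$ with $\ell_1$-error $O(\mathrm{tail}_k(x))$, then it has $\Omega(k\log(et/k))$ rows.

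Given weights $\gamma_e\ge0$, a *weighted tree* is a random spanning tree $T$ drawn with probability proportional to $\prod_{e\in T}\gamma_e$. It can be sampled in polynomial time, and its marginals $\Pr[e\in T]$ can be computed in polynomial time.

**Proposition 2.** (a) [14] A $2\lambda$-edge-connected multigraph has $\lambda$ edge-disjoint spanning trees.

(b) [9] Let $z$ be a convex combination of indicator vectors of spanning trees, and let $\epsilon>0$. Some weighted tree has $\Pr[e\in T]\le(1+\epsilon)z_e$ for all $e$. Its weights can be found in time polynomial in $n$, $1/\epsilon$ and $\max_{z_e>0}\log(1/z_e)$.

(c) [15, Ch. 4] For a weighted tree there is an orthogonal projection matrix $\Pi\in\mathbb R^{E\times E}$ whose principal submatrices satisfy
$$\Pr[S\subseteq T]=\det\Pi_S,\qquad\Pr[T\cap S=\emptyset]=\det(I-\Pi_S).$$
In particular, the events $e\in T$ are pairwise negatively correlated. Conditioning on $T\cap S=\emptyset$ gives another weighted tree and decreases no marginal outside $S$.

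Part (c) consists of the Burton–Pemantle theorem and Rayleigh monotonicity. The marginals always sum to $|V|-1$. Hence conditioning on $T\cap S=\emptyset$ raises those outside $S$ by a total of exactly $\sum_{e\in S}\Pr[e\in T]$.

## 3. RECOVERY WITH FAILED LINKS

We begin with the lower bound. It holds for arbitrary probes, starting at arbitrary nodes.

**Theorem 1.** (a) Let $\lambda\ge2d+1$ and $n\ge8\lambda^3k$. There is a $\lambda$-edge-connected network with $n$ links on which $(d,k)$-stable and $(d,k)$-identifiable designs need, respectively,
$$\Omega\Big(\frac{d^2\log n}{\log(d+1)}+\rho k\log\frac nk\Big)\quad\text{and}\quad\Omega\Big(\frac{d^2\log n}{\log(d+1)}+\frac{\rho k\log n}{\log(k+1)}\Big)$$
probes.

(b) For $n\ge27d^2$, there is a $2d$-edge-connected network with $n$ links on which $(d,k)$-identifiable designs need $\Omega(n\min(1,k/d^2))$ probes.

*Proof.* Let $\lambda\ge2d$. For each $t\ge2\lambda^2$ there is a $\lambda$-edge-connected graph with exactly $t$ links: delete a path from the smallest clique with at least $t$ links. Place $L\ge3$ such clusters on a ring, with link counts differing by at most one. Join cluster $j$ to cluster $j+1$ by a bundle $B_j$ of $\beta=\lceil\lambda/2\rceil$ links. Every cut splits a cluster or contains two bundles, so the network is $\lambda$-edge-connected.

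Say that a probe *stops at* $j$ if it meets cluster $j$ and avoids $B_j$. Deleting $B_j$ and $B_{j'}$ separates cluster $j$ from cluster $j'$, so a probe stops at no more than one index. Fix $j$ at which at most $m/L$ probes stop.

Every other probe meeting cluster $j$ contains a link of $B_j$. It avoids a uniformly random $d$-subset of $B_j$ with probability at most $1-d/\beta$. So for some $d$-set $S\subseteq B_j$, the number $m'$ of probes that meet cluster $j$ and avoid $S$ satisfies
$$m'\le m\Big(\frac1L+1-\frac d\beta\Big).\tag{1}$$
Let $S$ fail, and let all nonzero delays lie on the $t$ links of cluster $j$. Only these $m'$ outcomes depend on the delays.

For (a), take $L=\lceil\rho\rceil+1\le\lambda+1$. Then $t\ge n/(4\lambda)\ge2\lambda^2k$ and $t/k\ge\sqrt{n/k}$, and (1) gives $m\ge\rho m'/3$. Stability requires $m'\ge ck\log(n/k)$ by Proposition 1(b). Identifiability requires $m'\ge k$ by dimension, and $(k+1)^{m'}\ge\binom tk$ by counting 0-1 delay vectors. Together these give $3m'\ge k\log n/\log(k+1)$. The terms in $d^2$ follow from Proposition 1(a).

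For (b), take $\lambda=2d$ and $L=\lfloor n/(9d^2)\rfloor$, so that $t\ge8d^2$. Now (1) gives $m\ge Lm'\ge L\min(k,t)$. $\square$

We turn to the construction. Double every link of $G$ and apply Proposition 2(a), finding the trees by matroid union. The average $z^0$ of the $\lambda$ trees has entries at most $2/\lambda$. Proposition 2(b) with $\epsilon=1/(4\lambda)$ gives a weighted tree $T$ with
$$\Pr[e\in T]\le1/\sigma,\qquad\sigma:=\lambda/2-1/8.\tag{2}$$

A *trial* of density $p\le1/2$ consists of $T$ and an independent vector $\xi\in\{0,\pm1\}^E$. The entries of $\xi$ are i.i.d., and each sign has probability $p/2$. The trial contributes two spanning probes,
$$P^\pm=T\cup\{e:\xi_e=\pm1\}.$$
If both return, their difference is $y^+-y^-=\langle a,x\rangle$, where $a=\xi_{E\setminus T}$.

For $|S|\le d$, let $e_S$ be a link outside $S$ that maximizes $\Pr[e\in T\mid T\cap S=\emptyset]$. This link may lie in almost every surviving tree and cancel from the differences, so it is recovered separately. A trial is *$S$-clean* if $T\cap S=\emptyset$ and $\xi$ vanishes on $S\cup\{e_S\}$.

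---

**Algorithm 1** Recovery with failed links

**Input:** $y$, the trials, the tree weights

1. Let $S$ be the set of links all of whose probes are lost. Let $U=E\setminus(S\cup\{e_S\})$.
2. Let $\hat x_U$ minimize $\|z\|_1$ over $z\in\mathbb R^U$, subject to $\langle a_i,z\rangle=y_i^+-y_i^-$ for all $S$-clean trials $i$.
3. Take a returned probe that contains $e_S$. Obtain $\hat x_{e_S}$ by subtracting the estimates of its other links from its outcome.
4. **Return:** $S$ and $\hat x$.

---

The analysis rests on two lemmas. The first describes how trees survive failures.

**Lemma 1.** Let $\max(2d+1,4)\le\lambda\le4d$. For $|S|\le d$ put $\eta(S)=\Pr[T\cap S=\emptyset]$. Then:

(a) $\eta(S)\ge3/(4\rho)\ge1/(4d)$;

(b) $\Pr[e\in T\mid T\cap S=\emptyset]\le7/8$ for every $e\ne e_S$;

(c) $\sum_{|S|\le d}n^{-528\,d\,\eta(S)}\le1/n$.

*Proof.* Part (a) follows from $\eta(S)\ge1-d/\sigma$ and $\rho\le2d+1$. The conditional marginals of any two links sum to at most $(d+2)/\sigma\le7/4$, which proves (b).

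For (c), we claim that for $t\ge1/(4d)$,
$$\#\{S:|S|\le d,\ \eta(S)\le t\}\le n^{260td}.\tag{3}$$
There are at most $n^{2d}$ sets in all, so assume $t<1/4$, and let $\eta(S)\le t$.

The eigenvalues $\mu_1\ge\mu_2\ge\cdots\ge0$ of $\Pi_S$ sum to at most $d/\sigma<1$, and $\eta(S)=\prod_i(1-\mu_i)$. If $\mu_1\le1/2$, this product is at least $4^{-\sum\mu_i}\ge1/4$, a contradiction. Thus $\mu_1>1/2$, the other eigenvalues sum to less than $1/2$, and $\eta(S)\ge(1-\mu_1)/2$. Hence $\mu_1\ge1-2t$.

Let $b_e$ be the columns of $\Pi$. Then $\langle b_e,b_f\rangle=\Pi_{ef}$ and $\|b_e\|_2^2\le1/\sigma$. Also $\sum_e\langle b_e,u\rangle^2=\|u\|_2^2$ for $u$ in the range of $\Pi$. Choose a unit vector $u$ in this range with $\sum_{e\in S}\langle b_e,u\rangle^2=\mu_1$, and set $\phi_e=\sqrt\sigma\,|\langle b_e,u\rangle|\in[0,1]$. Since $|S|\le\sigma$,
$$\|\phi-\mathbf 1_S\|_2^2\le\sum_{e\in S}(1-\phi_e^2)+\sum_{e\notin S}\phi_e^2\le2\sigma(1-\mu_1)\le4t\sigma.$$

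Some $f\in S$ has $\phi_f^2\ge\mu_1$. After changing the sign of $u$ if necessary,
$$\|u-\sqrt\sigma\,b_f\|_2^2\le2-2\phi_f\le4t.$$
So the vector $\phi'_e=\sigma|\Pi_{ef}|$ satisfies $\|\phi'-\phi\|_2^2\le4t\sigma$, and therefore $\|\phi'-\mathbf 1_S\|_2^2\le16t\sigma$. It follows that $S$ differs from $\{e:\sigma|\Pi_{ef}|\ge1/2\}$ in at most $64t\sigma\le128td$ links. The latter set depends only on $f$. There are thus at most $n(n+1)^{128td}\le n^{260td}$ choices of $S$, proving (3).

List the sets as $S_1,S_2,\dots$ in order of increasing $\eta$. By (3), $n^{-520d\eta(S_j)}\le j^{-2}$. By (a), $n^{-8d\eta(S_j)}\le n^{-2}$. Multiplying and summing proves (c). $\square$

The second lemma is a null space property for the differences. Related results for i.i.d. sparse Bernoulli matrices appear in [16]. Here entries are masked by trees, and in Section 4 some rows count against us.

Let $N(v)=\mathbb E|\langle\xi,v\rangle|$. This norm is invariant under sign changes of coordinates, so it is monotone in their magnitudes. Suppose that a random set $D$ and an event $\mathcal A$ satisfy $\Pr[\mathcal A,\ e\in D]\ge\delta$ for all $e$ in the support of $v$. Then Jensen's inequality gives
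$$\mathbb E\big[\mathbf 1_{\mathcal A}\,N(v_D)\big]\ge\delta N(v).\tag{4}$$

**Lemma 2.** Let $U\subseteq E$ and $0<\alpha\le1$. Let $(\omega_i,D_i,\xi_i)$, $i\le r$, be independent triples. Here $\omega_i\in\{\pm1\}$, $D_i\subseteq U$, and $\xi_i\in\{0,\pm1\}^U$ has the law above and is independent of $(\omega_i,D_i)$. Put
$$F(v)=\sum_{i\le r}\omega_i|\langle\xi_i,v_{D_i}\rangle|,\qquad\Lambda=\max(1,\sqrt{kp}),\qquad\kappa=\frac{3\Lambda}{\alpha pr}.$$
Suppose that $\mathbb EF(v)\ge\alpha rN(v)$ for all $v\in\mathbb R^U$, and that
$$r\ge C\alpha^{-2}\big(p^{-1}\log n+k\log(en/k)\big).$$
Then, with probability at least $1-e^{-c\alpha^2pr}$,
$$\|v_J\|_1\le\tfrac14\|v\|_1+\kappa F(v)\quad\text{for all }v\in\mathbb R^U,\ |J|\le k.\tag{5}$$

*Proof.* Let $\mathcal G=\{g:\|g\|_\infty\le1,\ \|g\|_2^2\le1/p\}$ and $\|v\|_*=\max_{g\in\mathcal G}\langle g,v\rangle$. Taking $g=\mathrm{sign}(v_J)/\Lambda$ shows that $\|v_J\|_1\le\Lambda\|v\|_*$. A maximizing $g$ has $g_ev_e\ge0$ for all $e$, so
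$$N(v)\ge\mathbb E\big[\langle\xi,v\rangle\sin\langle\xi,g\rangle\big]=p\sum_ev_e\sin g_e\prod_{f\ne e}(1-p+p\cos g_f)\ge0.4\,p\|v\|_*.\tag{6}$$
We used that each product is at least $1-p\|g\|_2^2/2\ge1/2$, and that $|\sin g_e|\ge0.8|g_e|$.

Let $K=\{v:\|v\|_*\le1,\ \|v\|_1\le\Lambda\}$, $Z=\sup_K|F-\mathbb EF|$ and $W=\sum_i\xi_i$. We apply symmetrization and contraction [17, Lemma 6.3 and Theorem 4.12]. Inside any increasing convex function, the first replaces centering by independent random signs $\varepsilon_i$, and the second removes 1-Lipschitz maps that vanish at zero. Each costs a factor 2. Thus, for $\tau>0$,
$$\mathbb Ee^{\tau Z}\le\mathbb E\exp\Big(4\tau\sup_{v\in K}\sum_i\varepsilon_i\langle\xi_i,v_{D_i}\rangle\Big)\le\mathbb E\exp\Big(4\tau\sup_{v\in K}\langle W,v\rangle\Big).\tag{7}$$
The last step restores the mean-zero entries outside $D_i$ by Jensen's inequality, and uses the symmetry of $\xi_i$.

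Let $Q$ index the $\ell=\min(|U|,\lceil\Lambda^2/p\rceil)$ largest entries of $W$ in magnitude. For $v\in K$,
$$\langle W,v\rangle\le\max(\|W\|_\infty,\sqrt p\|W_Q\|_2)+\Lambda\|W_{U\setminus Q}\|_\infty\le\|W\|_\infty+2\sqrt p\|W_Q\|_2.$$
In a unit vector, the entries larger than $\sqrt p$ in magnitude have $\ell_1$-norm at most $p^{-1/2}$. The remaining entries form a vector in $\sqrt p\,\mathcal G$. Hence $\sqrt p\|W_Q\|_2\le\|W\|_\infty+p\langle W,g\rangle$ for some $\ell$-sparse $g\in\mathcal G$.

Each $\ell$-dimensional coordinate section of $\mathcal G$ has a $1/2$-net, in its own norm, of size at most $5^\ell$. The union $\mathcal N$ of these nets has size at most $(5en/\ell)^\ell$, and
$$\sup_{v\in K}\langle W,v\rangle\le3\|W\|_\infty+4p\max_{g\in\mathcal N}\langle W,g\rangle.$$

Whenever $\|g\|_\infty\le1$, we have $\mathbb Ee^{\langle W,g\rangle}\le e^{pr\|g\|_2^2}$. For $\tau\le1/32$, (7) and the Cauchy–Schwarz and Jensen inequalities now give
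$$\mathbb Ee^{\tau Z}\le\big(2n\,e^{576\tau^2pr}\big)^{1/2}\big(|\mathcal N|\,e^{1024\tau^2r}\big)^{p/2}=\sqrt{2n}\,|\mathcal N|^{p/2}e^{800\tau^2pr}.$$
Take $\tau=\alpha/32000$, and note that $\log|\mathcal N|\le C(p^{-1}\log n+k\log(en/k))$. By Markov's inequality, $Z\le\alpha pr/20$ with the stated probability. On this event, homogeneity and (6) give
$$F(v)\ge\alpha pr\big(0.35\|v\|_*-0.05\|v\|_1/\Lambda\big)$$
for every $v$. Multiplying by $\kappa$ proves (5). $\square$

To use (5), let $J$ index the $k$ largest entries in magnitude of a real vector $x$. The triangle inequality gives
$$\|x+v\|_1-\|x\|_1\ge\|v\|_1-2\|v_J\|_1-2\,\mathrm{tail}_k(x).\tag{8}$$

We can now prove the main result.

**Theorem 2.** Every $\lambda$-edge-connected network with $\lambda\ge\max(2d+1,4)$ has a $(d,k)$-stable design with
$$O\big(d^2\log n+\rho k\log(en/k)\big)$$
probes. A randomized polynomial-time construction succeeds with probability at least $1-1/n$. Algorithm 1 then finds the failures and has $\ell_1$-error at most $8\,\mathrm{tail}_k(x)$, for every $x$ with at most $d$ failures.

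*Proof.* If $\lambda>4d$, replace it by $4d$, which at most doubles $\rho$. Take $r=\lceil C(d^2\log n+\rho k\log(en/k))\rceil$ independent trials with $p=1/(4d)$. Fix $S$ with $|S|\le d$, and write $\eta=\eta(S)$ and $U=E\setminus(S\cup\{e_S\})$. Consider three events.

(i) *Every $e\notin S$ lies on a probe avoiding $S$.* For a given $e$, a trial supplies such a probe with probability at least $\eta p/4$. The failure probability is at most $ne^{-\eta pr/4}$.

(ii) *The number $r'$ of $S$-clean trials is at least $\eta r/4$.* A trial is clean with probability at least $\eta(1-(d+1)p)\ge\eta/2$. By the Chernoff bound, the failure probability is at most $e^{-\eta r/16}$.

(iii) *The clean trials satisfy (5), with $\omega_i=1$ and $D_i=U\setminus T_i$.* Condition on which trials are clean, and assume (ii). These trials remain independent, and their entries $\xi_e$, $e\in U$, keep their law and stay independent of the trees. Lemma 1(b) and (4) give the expectation hypothesis of Lemma 2 with $\alpha=1/8$. By Lemma 1(a),
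$$r'\ge(C/16)\big(d\log n+k\log(en/k)\big).$$
So Lemma 2 applies, and the failure probability is at most $e^{-c\eta pr}$.

We have $\eta pr\ge(C/4)\,d\eta\log n$ and $d\eta\ge1/4$. For large $C$, the three failure probabilities therefore sum to at most $n^{-528d\eta}$. By Lemma 1(c), all three events hold for all $S$ with probability at least $1-1/n$.

Then Step 1 of Algorithm 1 is correct by (i). The error $v=\hat x_U-x_U$ in Step 2 has $F(v)=0$, and $\|x_U+v\|_1\le\|x_U\|_1$. So (5) and (8) give $\|v\|_1\le4\,\mathrm{tail}_k(x)$. The probe in Step 3 exists by (i), and the error on $e_S$ is at most $\|v\|_1$. $\square$

Identifiability needs fewer probes than stability. The proof reduces modulo a prime, an idea used by Bshouty and Mazzawi [18] for 0-1 matrices without failures or constraints. It does not give an efficient decoder.

**Theorem 3.** Every $\lambda$-edge-connected network with $\lambda\ge\max(2d+1,4)$ has a $(d,k)$-identifiable design with
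$$O\Big(d^2\log n+\frac{\rho k\log n}{\log(2+k/d)}\Big)$$
probes.

*Proof.* Use the same construction, with $r$ a large multiple of this bound, and keep events (i) and (ii). Fix a prime $q$ with $2k<q\le4k$. Replace (iii) by the event that no nonzero $2k$-sparse $v\in\mathbb F_q^U$ is orthogonal to all clean differences $a_i$.

Let $v$ have $t\le2k$ nonzero entries, of which $s$ lie outside the tree of a clean trial. Given the tree, with $s\ge1$, Fourier inversion and Hölder's inequality give
$$\Pr[\langle a,v\rangle=0]\le\frac1q\sum_{|j|<q/2}\Big(1-p+p\cos\frac{2\pi j}q\Big)^s\le\frac1q\sum_{|j|<q/2}e^{-8psj^2/q^2}.$$
Comparison with an integral bounds this by $2/\sqrt{ps}$. It is also at most $1-(1-e^{-ps/2})/3$, since at least a third of the $j$ have $|j|\ge q/4$.

Lemma 1(b) gives $\mathbb Es\ge t/8$, and negative correlation gives $\mathrm{Var}(s)\le t$. So $s\ge t/16$ with probability at least $\max(1/16,\,1-256/t)$. Averaging over the tree,
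$$\Pr[\langle a,v\rangle=0]\le\min\Big(1-\frac{1-e^{-pt/32}}{48},\ \frac{264}{\sqrt{pt}}\Big)\le(1+pt)^{-c}.$$

By (ii) and Lemma 1(a), $r'$ is at least a large multiple of $(d+k/\log(2+k/d))\log n$, and hence of $k\log n/\log(1+2pk)$. Concavity gives $\log(1+pt)\ge\frac t{2k}\log(1+2pk)$. Therefore $(1+pt)^{-cr'/2}\le n^{-5t}$. There are at most $(nq)^t\le n^{4t}$ vectors with $t$ nonzero entries, so the new event fails with probability at most
$$\sum_{t=1}^{2k}n^{4t}(1+pt)^{-cr'}\le(1+p)^{-cr'/2}.$$
This is $e^{-\Omega(\eta pr)}$, so Lemma 1(c) again handles all $S$ at once.

Two $(d,k)$-type vectors with equal outcomes have the same failure set by (i). Suppose they differ on $U$. Then the integer matrix of clean differences has a nonzero $2k$-sparse kernel vector, which can be chosen integral with greatest common divisor 1. It stays nonzero modulo $q$, a contradiction. So they agree on $U$, and by (i) also on $e_S$. $\square$

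For $n\ge8\lambda^3k$, Theorem 2 matches Theorem 1(a) up to a constant whenever $\rho k\ge d^2$. Theorem 3 does so whenever $k\ge d^2\log(d+1)$. In particular, for $\lambda=2d+1$ and $k\ge d\ge2$, the worst-case cost of stable recovery is $\Theta(dk\log(n/k))$. The product in the bound of [8] is therefore unavoidable at this connectivity.

A particular network may do better than its connectivity suggests. Define
$$\theta=\max_\mu\ \min_{|S|\le d}\ \Pr_{T\sim\mu}[T\cap S=\emptyset],$$
where $\mu$ ranges over all distributions on spanning trees of $G$. The $\lambda$ trees that define $z^0$ show that $1/\theta\le\rho$.

**Theorem 4.** Let $d^2\le k\le\sqrt n$. On every $\lambda$-edge-connected network with $\lambda\ge\max(2d+1,4)$, the smallest $(d,k)$-stable design made of spanning probes has $\Theta(\theta^{-1}k\log n)$ probes.

*Proof.* Given a design, choose one spanning tree inside each probe. By the definition of $\theta$, some $S$ is avoided by at most $\theta m$ of these trees, and so by at most $\theta m$ probes. Proposition 1(b) gives the lower bound.

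For the upper bound, change how the tree of a trial is drawn. First draw $T'$ from an optimal $\mu$. Then draw $T$ by Proposition 2(b), with $z=(\mathbf 1_{T'}+z^0)/2$ and $\epsilon=1/15$. Given $T'$, all marginals are at most $4/5$. If $T'$ avoids $S$, those on $S$ sum to at most $8/15$. So the event $\mathcal A$ that both trees avoid $S$ has probability at least $7\theta/15$.

Given $T'$ and $\mathcal A$, the amounts by which the marginals exceed $4/5$ sum to at most $8/15$. By convexity, the same holds given $\mathcal A$ alone. Hence the set $X$ of links with $\Pr[e\in T\mid\mathcal A]>9/10$ has at most five elements.

Keep $p=1/(4d)$, and call a trial clean if $\mathcal A$ holds and $\xi$ vanishes on $S\cup X$. This has probability at least $c\theta$. Take $\lceil C\theta^{-1}k\log n\rceil$ trials. The Chernoff bound and Lemma 2, with $\alpha=1/10$, give (5) for the clean trials on $U=E\setminus(S\cup X)$. Since $k\ge d^2$, the failure probability is at most $n^{-3d}$, so one design works for all $S$.

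Append the design of Theorem 2 for sparsity 5, which has $O(d^2\log n)$ probes and finds $S$. Then $\ell_1$-minimization on the clean trials gives $\hat x_U$ with error at most $4\,\mathrm{tail}_k(x)$. Thus $\mathrm{tail}_5(x-\hat x_U)\le4\,\mathrm{tail}_k(x)$. The outcomes of $x-\hat x_U$ on the appended design can be computed, and Algorithm 1 recovers this vector with error at most $32\,\mathrm{tail}_k(x)$. $\square$

## 4. ERRONEOUS MEASUREMENTS AND MALICIOUS LINKS

A lost probe shows that it met a failure. A *malicious* link may instead replace the outcome of each probe it carries by any value, chosen separately for each probe. Malicious links may cooperate, and they may know the design and the signal. They cannot always be identified, since they may behave honestly. The goal is to recover the delay of every honest link.

Say that $(S,x)$ *explains* $y$ if $|S|\le d$, $x$ is a real $k$-sparse vector supported outside $S$, and $y_i=(Mx)_i$ for every probe avoiding $S$. Call $M$ $(d,k)$-*tolerant* if some decoder maps each $y$ to a vector that agrees with $x$ outside $S$ whenever $(S,x)$ explains $y$.

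**Proposition 3.** $M$ is $(d,k)$-tolerant if and only if it is $(2d,k)$-identifiable.

*Proof.* Suppose $M$ is identifiable, and let $(S,x)$ and $(S',x')$ explain $y$. Setting the entries in $S\cup S'$ to $\infty$ gives two $(2d,k)$-type vectors with equal outcomes. So $x=x'$ outside $S\cup S'$. For each $e$, the decoder may therefore take $x'_e$ from any explanation with $e\notin S'$.

Conversely, suppose $M$ is tolerant, and let $|S|,|S'|\le d$. Let $x,x'$ be $k$-sparse, supported outside $S\cup S'$, and equal on every probe avoiding $S\cup S'$. Let $y$ equal $Mx$ on probes avoiding $S$, and $Mx'$ on the rest. Both $(S,x)$ and $(S',x')$ explain $y$, so $x=x'$. Thus the delays are determined once a failure set of size at most $2d$ is known. Taking $x$ to be a coordinate vector and $x'=0$ shows that $M$ is $2d$-disjunct, so that set is determined too. $\square$

Put $\rho'=\lambda/(\lambda-4d)$. Theorems 1 and 3, applied with $2d$ failures, give the following.

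**Corollary 1.** Every $\lambda$-edge-connected network with $\lambda\ge4d+1$ has a $(d,k)$-tolerant design with $O(d^2\log n+\rho'k\log n/\log(2+k/d))$ probes. For $n\ge8\lambda^3k$, some such network needs $\Omega(d^2\log n/\log(d+1)+\rho'k\log n/\log(k+1))$ probes. For $n\ge108d^2$, some $4d$-edge-connected network needs $\Omega(n\min(1,k/d^2))$ probes.

The decoder in Proposition 3 searches over explanations. When $\lambda\ge4d+3$, one linear program suffices, at the price of more probes. It penalizes the $\ell_1$-norm of the residual, as in [1, 19], and it also withstands $h$ further errors at arbitrary positions.

---

**Algorithm 2** Recovery with malicious links and errors

**Input:** $y$, the trials, $\kappa$ from Lemma 2

1. Replace every infinite outcome by 0.
2. Let $\hat x$ minimize $\|z\|_1+2\kappa\sum_i|y_i^+-y_i^--\langle a_i,z\rangle|$ over $z\in\mathbb R^E$.
3. **Return:** $\hat x$.

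---

**Theorem 5.** Let $h\ge0$. On every $\lambda$-edge-connected network with $\lambda\ge4d+3$, a randomized polynomial-time construction gives
$$O\Big(\rho'^2k\log\frac{en}k+\rho'^3d\big(d\log n+h\log(2d)\big)\Big)$$
probes that have the following property with probability at least $1-1/n$. For every real $x$, every set $S$ of at most $d$ malicious links, and any $h$ further altered outcomes, Algorithm 2 satisfies
$$\sum_{e\notin S}|\hat x_e-x_e|\le4\,\mathrm{tail}_k(x_{E\setminus S}).$$

*Proof.* Let $\alpha=1/(16\rho')$ and $p=\alpha/d$. Take $r$ trials with the tree (2), where $r$ is a large multiple of the stated bound. Since $\lambda-4d\ge3$,
$$1-\frac{2d+1}\sigma\ge\frac{\lambda-4d-9/4}\lambda\ge4\alpha.$$

Fix $S$ and a set $H$ of at most $h$ trials. Put $U=E\setminus S$ and $D_i=U\setminus T_i$. Let $\omega_i=1$ if $i\notin H$, $T_i$ avoids $S$, and $\xi_i$ vanishes on $S$. Otherwise let $\omega_i=-1$. The pair $(\omega_i,D_i)$ is independent of the entries of $\xi_i$ on $U$. For $i\notin H$,
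$$\omega_i\ge\mathbf 1[T_i\cap S=\emptyset]-\mathbf 1[T_i\cap S\ne\emptyset]-2\cdot\mathbf 1[(\xi_i)_S\ne0].$$
A tree avoids $S\cup\{e\}$ with probability at least $1-(d+1)/\sigma$. By (4) and $N(v_{D_i})\le N(v)$,
$$\mathbb E\big[\omega_iN(v_{D_i})\big]\ge\Big(1-\frac{d+1}\sigma-\frac d\sigma-2pd\Big)N(v)\ge2\alpha N(v).$$
Each trial in $H$ contributes at least $-N(v)$, and $h\le\alpha r/2$. Hence $\mathbb EF(v)\ge\alpha rN(v)$.

By Lemma 2, (5) fails with probability at most $e^{-c\alpha^3r/d}$. There are at most $n^{2d}(er/h)^h$ pairs $(S,H)$, where the second factor is 1 if $h=0$. Since $\alpha\ge1/(48d)$, the choice of $r$ makes the total failure probability at most $1/n$. The value of $\kappa$ is the same for all pairs.

Now let $S$ be the malicious set, and let $H$ be the trials containing the further errors. Let $z$ equal $\hat x$ on $S$ and $x$ on $U$, and put $v=\hat x-z$. The residual of $z$ is zero on every trial with $\omega_i=1$. On any other trial, passing from $z$ to $\hat x$ lowers the absolute residual by at most $|\langle a_i,v\rangle|$. So the total residual of $\hat x$ exceeds that of $z$ by at least $F(v)$. The optimality of $\hat x$, with (8) and (5), gives
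$$0\ge\|v\|_1-2\|v_J\|_1-2\,\mathrm{tail}_k(x_U)+2\kappa F(v)\ge\tfrac12\|v\|_1-2\,\mathrm{tail}_k(x_U).\qquad\square$$

If also $\lambda\ge(4+\epsilon)d$ for a fixed $\epsilon>0$, the bound becomes $O(k\log(en/k)+d^2\log n+dh\log(2d))$. The sparsity $k$ then multiplies neither $d$ nor $h$.

## 5. CONCLUSION

In the worst case over $\lambda$-edge-connected networks, $d$ failed links multiply the cost of sparse delay recovery by $\lambda/(\lambda-2d)$, up to constants and an additive group testing term, in the parameter ranges stated above. For exact recovery with $d$ malicious links, the factor is $\lambda/(\lambda-4d)$.

Three gaps remain. The upper bounds do not cover one failure on a 3-edge-connected network. The additive term carries the factor $\log d$ that is also unresolved in ordinary GT. Near $\lambda=4d$, the efficient decoder for malicious links uses more probes than exhaustive search, and it does not cover $\lambda=4d+1$ or $4d+2$.
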